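# A Sharp Buckling Threshold for Learning the Link of a Nonlinear Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear factor model can be fitted by minimizing a squared loss jointly over low-rank factors and a monotone link, with an RKHS penalty on the link. We ask how weak the penalty can be before the global minimizer learns a nonlinearity that is not there. For Sobolev and Gaussian kernels we find the critical penalty, including its leading constant. Above it, the link and its slope are consistent, and the fit has the same first-order error as if the link were known. Below it, every global minimizer develops small, rapid ripples: the slope is inconsistent, the RKHS error diverges, and the denoising error increases by a constant factor. In sparse panels, the usual tuning of kernel ridge regression lies below the threshold. The main step shows that the second variation of this nonconvex loss, after minimizing over the factors, is also a lower bound for ripples of finite slope.

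## 1 Introduction

Factor models describe a large panel through a few latent variables per unit and per period. When the measurement scale is unknown, it is natural to write
$$y_{it}=\phi^*(b_i^\top f_t)+u_{it}$$
with an unknown increasing link $\phi^*$. Chao, Gökhan, Etesami and Habibnia (2026) estimate all three ingredients together. They minimize a squared loss over incoherent factors and links with bounded slopes, with a penalty $\frac\alpha2\|\phi\|_{\mathcal H}^2$.

Their convergence bounds involve a *bias radius*, the RKHS distance between $\phi^*$ and the best link for the current factors. They do not evaluate it, and their bounds otherwise favor small $\alpha$. This leaves a basic question about the loss: *for which $\alpha$ does its minimizer have the right link?*

The answer differs from that in ordinary regression. Let $\pi$ be the density of $b_i^\top f_t$, and let $\delta^2v(x)$ be the variance of a fitted index near $x$. Perturbing the link by a small ripple $h$ costs $\int h^2\pi$ in fit. It also bends the model so that the factors can absorb more noise. We show that the net change of the penalized loss is, to second order,
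$$\int h^2\pi-\delta^2\int (h')^2v\pi+\frac\alpha2\|h\|_{\mathcal H}^2. \tag{1}$$
For a second-order Sobolev norm, this is the energy of a compressed beam on an elastic foundation. Such a beam buckles when its stiffness, here $\alpha$, falls below a critical value. We prove that this local calculation gives the exact threshold for the global minimizer.

## 2 Related Work

**Nonlinear Factor Models.** Joint fitting of factors and monotone transformations goes back to Kruskal and Shepard (1974). Ganti, Balzano and Willett (2015) write down the joint squared loss for matrix completion, but prove error bounds for one step of a different procedure. Precise asymptotic theory exists for known links (Chen, Fernández-Val and Weidner, 2021; Huang and Gu, 2026). Bing, He and Wang (2025) analyze kernel ridge regression on factors predicted in a separate step. The negative term in (1) arises only when the factors are refitted with the link. It is an incidental parameter effect in the sense of Neyman and Scott (1948), acting on the curvature of the loss.

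**Principal Curves.** The closest precedent is the theorem of Duchamp and Stuetzle (1996) that planar principal curves are saddle points of the mean squared distance; see also Gerber and Whitaker (2013). Kirov and Slepčev (2017) compute a second variation of the form (1) for length-penalized curves and find when a straight segment is linearly stable. Ritter and Schulten (1988) describe a related instability of self-organizing maps. The idea of the instability is due to these authors. Their results concern local stability for a given data distribution. Ours concerns global minimizers of a random loss in which all the latent variables interact.

**Our Contributions.** We locate the critical penalty for Sobolev and Gaussian kernels and describe every global minimizer on both sides of it. Above the threshold we obtain exact error constants. Below it we prove inconsistency of the slope, divergence of the bias radius and a strict loss of efficiency. To our knowledge, neither side was known for this model. Our tools are Gaussian comparison, the cut norm (Frieze and Kannan, 1999) and the tilt symmetry of disordered systems (Schulz et al., 1988).

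## 3 Model & Estimator

### 3.1 The Data Generation Process

The rows $b_i$ of $B\in\mathbb R^{n\times r}$ are drawn from $P$, and the rows $f_t$ of $F\in\mathbb R^{T\times r}$ from $Q$. Put $X^*=BF^\top=(x_{it})$. Each index belongs to the observed set $\Omega$ with probability $p\le1$, and $M=pnT$. We observe $y_{it}=\phi^*(x_{it})+u_{it}$ on $\Omega$, with $u_{it}\sim N(0,\sigma^2)$. All draws are independent.

**Assumption 1.** The rank $r\ge2$ and $\sigma>0$ are fixed, $T/n\to\gamma\in(0,\infty)$, and $M/(n\log n)\to\infty$. The laws $P,Q$ have continuous densities whose supports are compact and avoid the origin. The sets $O_P,O_Q$ where the densities are positive are connected.

The density $\pi$ of $b^\top f$ is then continuous, and it is positive exactly on the open interval $I=\{b^\top f:b\in O_P,f\in O_Q\}$. The basic scale is
$$\delta=\sigma\sqrt{n/M}.$$
On $\mathbb R^\Omega$ we use $\langle V,W\rangle=M^{-1}\sum_\Omega V_{it}W_{it}$ and its norm $\|\cdot\|$. A function $k$ is identified with the vector $(k(x_{it}))$, and vectors are multiplied entrywise.

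### 3.2 The Loss Function

For $Z=[Z_1;Z_2]\in\mathbb R^{(n+T)\times r}$ let $X(Z)=Z_1Z_2^\top$, and let $\|Z\|_{2,\infty}$ be the largest row norm. The loss of Chao et al. is
$$\tilde{\mathcal L}(\phi,Z)=\|y-\phi(X(Z))\|^2+\frac\lambda4\|Z_1^\top Z_1-Z_2^\top Z_2\|_F^2+\frac\alpha2\|\phi\|_{\mathcal H}^2 ,$$
with $\lambda\ge0$ and $\alpha>0$. It is minimized over $\mathcal C=\{Z:\|Z\|_{2,\infty}\le\beta\}$ and
$$\mathcal H_{\xi,\Xi}=\{\phi\in\mathcal H:0<\xi\le\phi'\le\Xi\text{ on }\mathcal X\},\qquad \mathcal X=[-\beta^2,\beta^2].$$
We treat two spaces $\mathcal H$ of functions on $\mathbb R$:

- the *Sobolev* (Matérn) space of integer order $s\ge2$, with $\|\phi\|_{\mathcal H}^2=\sum_{l\le s}\binom sl\int(\phi^{(l)})^2$;
- the *Gaussian* space, with kernel $e^{-(x-x')^2/2\ell^2}$ and fixed $\ell$.

Write $\rho=(\phi^*)'$. Rescaling $X$ by $c$ and the argument of the link by $1/c$ leaves the fit unchanged. The largest scale allowed by the slope constraint is $\bar c=\min_{\bar I}\rho/\xi$. Let $Z^*$ be a balanced factorization of $X^*$, meaning that $Z_1^\top Z_1=Z_2^\top Z_2$, and let $\beta_*$ be the limit of $\|Z^*\|_{2,\infty}$.

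**Assumption 2.** $\phi^*\in\mathcal H_{\xi,\Xi}\cap C^2$, $\ \xi<\rho<\Xi$ on $\bar I$, $\ \beta^2>\bar c\beta_*^2$, and $\alpha=o(\delta^2)$.

The last condition makes the penalty on the true link negligible.

### 3.3 Problem Setting

Let $(\hat\phi,\hat Z)$ be any global minimizer, and put $\hat X=X(\hat Z)$. We remove the scale by setting $\hat c=\operatorname{tr}(\hat X^\top X^*)/\|X^*\|_F^2$ and $\hat g(x)=\hat\phi(\hat cx)$. Define
$$\mathcal I_B(b)=\mathbb E_f[\rho(b^\top f)^2ff^\top],\qquad \mathcal I_F(f)=\mathbb E_b[\rho(b^\top f)^2bb^\top],$$
$$v(x)=\mathbb E\big[f^\top\mathcal I_B(b)^{-1}f+\gamma\, b^\top\mathcal I_F(f)^{-1}b\ \big|\ b^\top f=x\big].$$
The function $v$ is continuous on $I$ and bounded between positive constants. When the link is known, linearized least squares estimates an index near $x$ with average variance $\delta^2v(x)$. Its squared denoising error is $\Gamma\delta^2$ to first order, where
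$$\Gamma=\int\rho^2v\pi=r(1+\gamma).$$

## 4 Theoretical Results

### 4.1 Local Coordinates

For $\Delta=[\Delta_B;\Delta_F]$ put $|\Delta|=\|\Delta\|_F/\sqrt n$ and
$$\mathcal A\Delta=\Delta_BF^\top+B\Delta_F^\top,\qquad X_\Delta=(B+\delta\Delta_B)(F+\delta\Delta_F)^\top .$$
The space $\mathcal S=\{\Delta:B^\top\Delta_B=0\}$ is a complement of $\ker\mathcal A$. Let $\Pi$ be the orthogonal projection of $\mathbb R^\Omega$ onto $\{\rho\,\mathcal A\Delta\}$, and let $\Pi^\perp=\mathrm{Id}-\Pi$. Put $w=u/\delta$, so that $\langle w,V\rangle\sim N(0,\|V\|^2/n)$.

For a link $g$ we write $h=g-\phi^*$ and $k=h/\delta$, and set
$$R(g,\Delta)=\frac{g(X^*+\delta\mathcal A\Delta)-\phi^*(X^*)}\delta,\qquad J(g,\Delta)=\|R\|^2-2\langle w,R\rangle .$$
In these formulas, feasible links are continued linearly outside $\mathcal X$. Also let $\operatorname{pen}(\phi)=\alpha\|\phi\|_{\mathcal H}^2/(2\delta^2)$. We use three parameter sets:

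- $\mathcal G_K$ contains the links with slopes in $[1/K,K]$ and $\|k\|\le K$;
- $\mathcal D_{K,L}=\{\Delta:|\Delta|\le K,\ \|\Delta\|_{2,\infty}\le L\}$;
- $\mathcal D_K=\mathcal D_{K,K/\delta}$.

Below, $o(1)$ denotes convergence to zero in probability, uniformly over the stated sets, for fixed $K$ and $L$. A term is $o_L(1)$ if it is bounded by $\epsilon(L)+o(1)$, where $\epsilon(L)\to0$ as $L\to\infty$. For vectors, these symbols refer to the norm.

**Lemma 1.** There is a constant $K$ such that, with probability tending to one, every global minimizer satisfies
$$1/K\le\hat c\le\bar c+o(1),\quad \hat g\in\mathcal G_K,\quad \operatorname{pen}(\hat\phi)\le K,\quad \hat X=\hat cX_{\hat\Delta},$$
where $\hat\Delta\in\mathcal D_K\cap\mathcal S$ and $\langle\mathcal A\hat\Delta,X^*\rangle=o(1)$. Moreover, for every $K$, on $\mathcal G_K\times\mathcal D_K$,
$$\delta^{-2}\big(\|y-g(X_\Delta)\|^2-\|u\|^2\big)=J(g,\Delta)+o(1).$$

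See Appendix B.1. The next lemma shows that moving a few rows a long way does not help. Let $\Delta^L$ be $\Delta$ with all rows longer than $L$ set to zero.

**Lemma 2.** On $\mathcal G_K\times\mathcal D_K$, with $R=R(g,\Delta)$ and $R^L=R(g,\Delta^L)$,
$$\|R\|^2=\|R^L\|^2+\|R-R^L\|^2+o_L(1),$$
$$J(g,\Delta)=J(g,\Delta^L)+\|R-R^L\|^2+o_L(1).$$

See Appendix B.2. For bounded moves, the phase of a ripple averages out over the entries. Put $a_g(x)=\int_0^1g'(x+\delta t)^2dt$.

**Lemma 3.** For $g\in\mathcal G_K$ and $\Delta,\Delta',\Theta\in\mathcal D_{K,L}$, writing $R(\cdot)=R(g,\cdot)$:

(a) $\Pi R(\Delta)=\rho\mathcal A\Delta+\Pi k+o(1)$ and $\|\Pi^\perp R(\Delta)\|=\|\Pi^\perp k\|+o(1)$.

(b) $\|R(\Delta+\Theta)-R(\Delta'+\Theta)\|^2=\|R(\Delta)-R(\Delta')\|^2+o(1)$.

(c) $\|R(\Delta)-R(\Delta')\|^2\le\|\sqrt{a_g}\,\mathcal A(\Delta-\Delta')\|^2+o(1)$.

See Appendix B.3.

### 4.2 The Loss as a Function of the Link

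The central estimate holds even when $h'$ is of order one, so that a Taylor expansion is not available.

**Proposition 1.** On $\mathcal G_K\times\mathcal D_K$,
$$J(g,\Delta)\ge-\Gamma+\|\Pi^\perp k\|^2-\int (h')^2v\pi-o(1).$$

Small ripples attain this bound to second order.

**Proposition 2.** Let $\kappa=\kappa_n$ be deterministic, with $|\kappa|+\delta|\kappa'|+\delta^2|\kappa''|=O(1)$ on a neighborhood of $\bar I$. There is $C$ such that, for each small $\epsilon>0$, with probability tending to one some $\Delta\in\mathcal D_{C,C\sqrt{\log n}}$ satisfies
$$J(\phi^*+\epsilon\delta\kappa,\Delta)\le-\Gamma+\epsilon^2\int\big(\kappa^2-v(\delta\kappa')^2\big)\pi+C\epsilon^{5/2}+o(1).$$

Any ripple in the minimizer adds to the denoising error.

**Proposition 3.** With $\hat k=(\hat g-\phi^*)/\delta$, every global minimizer satisfies
$$\delta^{-2}\|\hat\phi(\hat X)-\phi^*(X^*)\|^2\ge\Gamma+\|\Pi^\perp\hat k\|^2-o(1).$$

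These are proved in Appendices B.4–B.6.

### 4.3 The Threshold

Define the *load*
$$\Lambda_n=\begin{cases}\displaystyle\frac{\delta^{2s}}{\alpha}\cdot\frac{2(s-1)^{s-1}}{s^s}\,\bar c^{\,2s-1}\sup_I\pi v^s&\text{(Sobolev)},\\[3mm] \displaystyle\frac{\delta\log(1/\alpha)}{\log(1/\delta)}\cdot\sup_{x\in I}\sqrt{\frac{v(x)}{\beta^4/\bar c^{\,2}-x^2}}&\text{(Gaussian)}.\end{cases}$$

**Theorem 1.** Let Assumptions 1 and 2 hold.

(i) If $\limsup\Lambda_n<1$, then, in probability and uniformly over global minimizers,
$$\frac{\|\hat g-\phi^*\|}{\delta}\to0,\qquad \int(\hat g'-\rho)^2\pi\to0,\qquad \frac{\|\hat\phi(\hat X)-\phi^*(X^*)\|^2}{\delta^2}\to\Gamma .$$
In addition, $\delta^{-2}\|\hat X/\hat c-X^*\|^2\to\int v\pi$.

(ii) If $\liminf\Lambda_n>1$, there is $\epsilon>0$ such that, with probability tending to one, every global minimizer satisfies
$$\epsilon\le\frac{\|\hat g-\phi^*\|}{\delta}\le\frac1\epsilon,\qquad \int(\hat g'-\rho)^2\pi\ge\epsilon,\qquad \frac{\|\hat\phi(\hat X)-\phi^*(X^*)\|^2}{\delta^2}\ge\Gamma+\epsilon .$$
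In addition, $\|\hat\phi-\phi^*\|_{\mathcal H}\to\infty$ in probability.

See Appendix B.7.

**The Bias Radius.** The link $\hat\phi$ minimizes $\tilde{\mathcal L}(\cdot,\hat Z)$ over $\mathcal H_{\xi,\Xi}$. Thus $\|\hat\phi-\phi^*\|_{\mathcal H}$ is the bias radius at $\hat Z$, in the constrained form used in the appendix of Chao et al. Their error floor therefore diverges at the global minimizer when $\alpha$ is below the threshold. In the Sobolev case this happens even if $\phi^*$ is linear on $\mathcal X$.

**Standard Tuning.** The classical Sobolev choice is $\alpha\asymp M^{-2s/(2s+1)}$. It falls in case (ii) when $M\ll n^{(2s+1)/(2s-1)}$, and in case (i) when $M\gg n^{(2s+1)/(2s-1)}$. For $s=2$ the change occurs at $M\asymp n^{5/3}$. For the Gaussian kernel with $\alpha=1/M$, it occurs at $M\asymp n(\log n/\log\log n)^2$.

## 5 Conclusion

When a link is learned together with the factors, its penalty must suppress ripples on the scale of the standard error of a fitted index. Theorem 1 gives the strength required and shows that enough regularization recovers the known-link error constants. The theorem assumes fixed rank and Gaussian noise. It concerns global minimizers, and it does not say whether block coordinate descent reaches them. The window $\Lambda_n\to1$ and the shape of the buckled link remain open.

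# Appendix

## A Helper Lemmas

We use countably many error terms that tend to zero in probability. Call a sequence of realizations, with $n\to\infty$, *good* if all these terms vanish along it. Events whose probabilities do not tend to zero contain a good sequence. We may therefore argue deterministically along good sequences and pass to subsequences. By diagonalization, a quantity bounded along every good sequence has a deterministic bound with probability tending to one.

Let $\Psi_K$ be the set of functions on $\bar I$ that are bounded by $K$ and $K/\delta$-Lipschitz. Its sup-norm entropy at scale $\eta$ is $O(1/(\eta\delta))$. For bounded functions, $\rightharpoonup$ denotes weak-* convergence. The cut norm is
$$\|V\|_\square=\max_{S,S'}\Big|M^{-1}\sum_{\Omega\cap(S\times S')}V_{it}\Big|.$$
By Assumption 1, the density of $b^\top f$ given $b$ is bounded and jointly continuous, and likewise given $f$. Also $1/\delta=O(\sqrt n)$ and $\delta^2\log n\to0$.

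### A.1 Concentration Results

**Lemma 4.** Along good sequences:

(a) The empirical laws of the factors converge to $P,Q$, and $\|p^{-1}\mathbf 1_\Omega-\mathbf 1\mathbf 1^\top\|_{op}=o(n)$.

(b) For each monomial $m$ of degree at most two, uniformly in $i$ and $\psi\in\Psi_K$,
$$\frac1{pT}\sum_{t:(i,t)\in\Omega}\psi(x_{it})m(f_t)=\mathbb E_f[\psi(b_i^\top f)m(f)]+o(1).$$
The analogous statement holds for columns.

(c) If $\psi_n\in\Psi_K$ and $\psi_n\rightharpoonup0$, then $\|\psi_n\|_\square\to0$.

(d) If $k$ is $K/\delta$-Lipschitz and $\|k\|\le K$, then $\int_{I'}k^2\pi\le\|k\|^2+o(1)$ for each compact interval $I'\subset I$.

*Proof.* Part (a) follows from the law of large numbers and the matrix Bernstein inequality. For (b), Bernstein's inequality bounds the probability of a deviation $\eta$ by $2e^{-c\eta^2/\delta^2}$. This allows a union bound over the rows and a net of $\Psi_K$.

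For (c), Bernstein's inequality and a union bound over the net and the $2^{n+T}$ rectangles reduce the claim to complete observation. There the fourth power of the cut norm is at most
$$n^{-2}\sum_{i,j}\Big(T^{-1}\sum_t\psi_n(x_{it})\psi_n(x_{jt})\Big)^2.$$
By Hoeffding's inequality and the net, the inner average is uniformly $\mathbb E_f[\psi_n(b_i^\top f)\psi_n(b_j^\top f)]+o(1)$. For linearly independent $b,b'$, the pair $(b^\top f,b'^\top f)$ has a density that depends continuously on $(b,b')$ in $L^1$. The expectation thus tends to zero uniformly on compact sets of such pairs. Since $r\ge2$, these sets carry all but an arbitrarily small fraction of the pairs.

For (d), cover $I'$ by cells of length $d=\delta^{3/2}$. The number of observed $x_{it}$ in a cell has mean $M\int_{\rm cell}\pi\asymp Md$. Its variance is $O(Md+M^2d^2/n)$, since only entries sharing a row or column are dependent. By Chebyshev's inequality, all counts have relative error at most $\eta$, except with probability $O_\eta(1/(Md^2)+1/(nd))=o(1)$. Finally, $k$ varies by at most $K\sqrt\delta$ on a cell. ∎

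Expanding the squares and applying (a) and (b) gives two standard bounds (compare Keshavan, Montanari and Oh, 2010):
$$\|\mathcal A\Delta\|^2=\frac{\|\mathcal A\Delta\|_F^2}{nT}+o(1)|\Delta|^2,\qquad \|\Delta_B\Delta_F^\top\|^2\le C|\Delta|^4+o(1)\|\Delta\|_{2,\infty}^2|\Delta|^2. \tag{2}$$
Hence $\|\mathcal A\Delta\|\le C|\Delta|$ always, and $\|\mathcal A\Delta\|\asymp|\Delta|$ on $\mathcal S$. In particular $\Pi$ has rank $r(n+T)-r^2$, and $\|\Pi w\|^2\to\Gamma$.

For $k$ as in (d) we also have
$$\|\mathbf 1_{\{|k|>L\}}\,\mathcal A\Delta\|\le o_L(1)|\Delta|. \tag{3}$$
Indeed, let $\psi=\min(1,k^2/L^2)$. Averaging (b) over rows gives $\int\psi\pi\le K^2/L^2+o(1)$. Since $\pi>0$ on $I$, this implies $\int_I\psi=o_L(1)$. By (b), the set $\{|k|>L\}$ then occupies a fraction $o_L(1)$ of every row and column.

**Lemma 5.** Suppose that, for $z$ in bounded subsets of $\mathbb R^3$, the functions $G_n(x,z)$ are uniformly Lipschitz in $z$, with $G_n(\cdot,z)\in\Psi_C$ and $G_n(\cdot,z)\rightharpoonup0$. Then, uniformly over $\|\Delta_j\|_{2,\infty}\le L$,
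$$\|G_n(X^*,\mathcal A\Delta_1,\mathcal A\Delta_2,\mathcal A\Delta_3)\|_\square\to0 .$$

*Proof.* In the last three arguments, round the rows of $B$, $F$ and the $\Delta_j$ to a finite grid of mesh $\eta$. This changes the cut norm by $O(\eta)$. These arguments are now constant on a bounded number of rectangles, and Lemma 4(c) applies to each. ∎

To check the hypothesis we use that $\psi_n(\cdot+\delta z)-\psi_n\rightharpoonup0$ for bounded $\psi_n$. This follows from continuity of translation in $L^1$.

**Lemma 6.** Let $[V]$ denote multiplication by $V$.

(a) Uniformly in $\psi\in\Psi_K$, $\ n^{-1}\operatorname{tr}(\Pi[\psi/\rho^2])=\int\psi v\pi+o(1)$.

(b) If $V$ has bounded entries and $\|V\|_\square\to0$, then $\|\Pi V\|\to0$, $\operatorname{tr}(\Pi[V])=o(n)$ and $\|\Pi[V]\Pi\|_{HS}^2=o(n)$. The same holds after multiplying $V$ by a fixed continuous function of $(b_i,f_t)$.

*Proof.* Let $\mathsf G_V$ be the matrix of the form $\langle V\rho\mathcal A\Delta,\rho\mathcal A\Delta\rangle$ relative to $|\cdot|$. Then
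$$\operatorname{tr}(\Pi[V])=\operatorname{tr}(\mathsf G_1^+\mathsf G_V),\qquad \|\Pi[V]\Pi\|_{HS}\le C\|\mathsf G_V\|_{HS}.$$
The diagonal blocks of $\mathsf G_V$ are $\frac nM\sum_tV_{it}\rho(x_{it})^2f_tf_t^\top$, summed over observed entries, and their column analogues. The remaining part has squared Hilbert–Schmidt norm $O(n^2/M)=o(n)$.

By (2), $\mathsf G_1$ has an $r^2$-dimensional kernel, and its other eigenvalues lie between positive constants. By Lemma 4(b), its diagonal blocks are $\mathcal I_B(b_i)+o(1)$ and $\gamma^{-1}\mathcal I_F(f_t)+o(1)$. So $\mathsf G_1^+$ is within $o(\sqrt n)$, in Hilbert–Schmidt norm, of the inverse of its block diagonal. Lemma 4(a,b) now gives (a).

For (b), approximation by functions constant on rectangles shows that continuous multipliers preserve vanishing cut norm. The normalized row and column sums of such products are bounded and vanish in absolute mean, hence in mean square. These sums give the diagonal blocks of $\mathsf G_V$ and the adjoint of $\rho\mathcal A$ applied to $V$. ∎

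We use three facts about Gaussian processes (Adler and Taylor, 2007, Chapters 1–2): Dudley's entropy bound, Gaussian concentration, and the Sudakov–Fernique inequality. The last says that, of two processes with equal means, the one with larger increment variances has the larger expected supremum. Below, $\Delta$ is measured in $|\cdot|$, and $g/\delta$ in sup norm on a fixed bounded interval.

**Lemma 7.** Condition on $B,F,\Omega$.

(a) If a bounded family of vectors has entropy at most $\theta n\log(C/\eta)+C/(\eta\delta)$ at each scale $\eta$, then
$$\sup_{\|V\|\le\epsilon}|\langle w,V\rangle|\le C\epsilon\sqrt{\theta\log(C/\epsilon)}+o(1).$$
Bounded Lipschitz images of $\mathcal G_K\times\mathcal D_K^2$ qualify, with $\theta=O(1)$.

(b) Let $Y_j(\Delta)=\langle w,V_j(\Delta)\rangle+m_j(\Delta)$ on $\mathcal D_{K,L}$, with $V_1,m_1$ bounded and Lipschitz. Suppose $m_1\le m_2$ and
$$\|V_1(\Delta)-V_1(\Delta')\|^2\le\|V_2(\Delta)-V_2(\Delta')\|^2+o(1).$$
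Then $\mathbb E\sup Y_1\le\mathbb E\sup Y_2+o(1)$.

(c) If $V_1,m_1$ are also Lipschitz in $g/\delta$, then $\sup Y_1-\mathbb E\sup Y_1=o(1)$ uniformly on $\mathcal G_K$.

For vectors in the range of $\Pi^\perp$, these statements also hold conditionally on $\Pi w$.

*Proof.* Part (a) is Dudley's bound with concentration, since $n\delta\to\infty$.

For (b), pass to an $\eta$-net of size $e^{C_\eta n}$, at a cost $O(\eta\sqrt{\log(1/\eta)})$. Adding independent $N(0,o(1)/n)$ variables to $Y_2$ on the net makes its increments dominate, and changes its expected maximum by $o(1)$. Apply Sudakov–Fernique and let $\eta\to0$.

For (c), a deviation $\eta$ has probability at most $2e^{-c\eta^2n}$ for each $g$. A net of $\mathcal G_K$ has size $e^{o(n)}$, and (a) controls the discretization. ∎

### A.2 Separating the Link from the Factors

**Lemma 8.** Let $\psi\in L^2(\pi)$, and consider the kernel $\psi(b^\top f)$ on $O_P\times O_Q$. Suppose that either

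(a) $\psi$ is strictly increasing and the kernel has rank at most $r$, or

(b) the kernel equals $a(b)^\top f+b^\top\tilde a(f)$, with $a,\tilde a$ square integrable.

Then $\psi(x)=\tau x$ almost everywhere, for some $\tau$.

*Proof.* In both cases the kernel has a minimal finite representation $\sum_l a_l(b)\tilde a_l(f)$. Integrate it against smooth, compactly supported functions dual to the $\tilde a_l$. Using $b^\top f$ as an integration variable shows that each $a_l$ is smooth. The same holds for $\tilde a_l$, so $\psi$ is smooth on $I$.

Fix $b,f$ with $x=b^\top f\ne0$. The pairing between $f^\perp$ and $b^\perp$ is nondegenerate. Moving $b$ and $f$ along dual bases of these spaces turns the kernel into
$$\psi(x+z_1z_1'+\dots+z_{r-1}z'_{r-1}).$$
In case (b), applying $\partial_{z_1}^2\partial_{z_1'}^2$ at zero gives $\psi''(x)=0$.

In case (a), apply $1,\partial_1,\dots,\partial_{r-1},\partial_1^2$ on each side at zero. This gives an $(r+1)\times(r+1)$ diagonal matrix with entries $\psi,\psi',\dots,\psi',2\psi''$, which must be singular. So $\psi\psi'\psi''=0$ on $I$. This is impossible on an interval where $\psi''\ne0$.

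Thus $\psi=\tau_0+\tau x$. In case (a), $\tau_0\ne0$ would give rank $r+1$. In case (b), integrate in each variable against a test function with integral one and zero first moments. This gives $\tau_0=0$. ∎

**Lemma 9.** Along a good sequence, let $|\Delta_n|\le K$, and let $k_n$ be $K/\delta$-Lipschitz with $\|k_n\|\le K$. Along a subsequence, $k_n$ converges weakly in $L^2_{loc}(I)$ to some $k_\infty\in L^2(\pi)$. There is also $H=a(b)^\top f+b^\top\tilde a(f)$ such that $\langle\mathcal A\Delta_n,G\rangle\to\mathbb E[HG]$ for all continuous $G(b,f)$, and
$$\lim\|\rho\mathcal A\Delta_n+k_n\|^2=\mathbb E(\rho H+k_\infty)^2+D_1+D_2,$$
where
$$D_1=\lim\|\rho\mathcal A\Delta_n\|^2-\mathbb E(\rho H)^2\ge0,\qquad D_2=\lim\|k_n\|^2-\mathbb Ek_\infty^2\ge0.$$

*Proof.* Lemma 4(d) gives $k_\infty$ and $D_2\ge0$. Weight the empirical law of the $b_i$ by the corresponding rows of $\Delta_n$. By Cauchy–Schwarz, a subsequence of these vector measures converges to $a\,dP$ with $a\in L^2(P)$. Define $\tilde a$ in the same way. Lemma 4(a) gives the limit against product functions $G$, and Stone–Weierstrass extends it to all continuous $G$. Duality then gives $D_1\ge0$.

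It remains to find the limit of the cross term. Let $k_n^L$ be $k_n$ clipped to $[-L,L]$, and arrange that $k_n^L\rightharpoonup k_\infty^L$ for every integer $L$. By (3), clipping changes the cross term by $o_L(1)$. The functions $b\mapsto\mathbb E_f[(\rho k_n^L)(b^\top f)f]$ and their column analogues are equicontinuous, so they converge uniformly. Lemma 4(b) therefore gives
$$\langle\rho\mathcal A\Delta_n,k_n^L\rangle\to\mathbb E[\rho Hk_\infty^L].$$
By Lemma 4(d), the $k_\infty^L$ are bounded in $L^2(\pi)$ and lie within $K^2/L$ of $k_\infty$ in $L^1(\pi)$. They converge weakly to $k_\infty$ as $L\to\infty$. ∎

## B Proofs

A balanced factorization of $BF^\top$ is $[BN;FN^{-\top}]$, where $S=NN^\top$ solves $SB^\top BS=F^\top F$. The solution $S$ is continuous in the normalized Gram matrices. Assumption 2 therefore gives the following fact.

**(F)** If $0<c\le\bar c+o(1)$ and $\delta\|\Delta\|_{2,\infty}\to0$, then $cX_\Delta$ eventually has a balanced factorization in $\mathcal C$.

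Also, $\bar c\bar I$ lies in the interior of $\mathcal X$.

Define $\Delta^\circ\in\mathcal S$ by $\rho\mathcal A\Delta^\circ=\Pi w$. By (2), its entries are jointly Gaussian with covariance of bounded operator norm. So, with probability tending to one, its rows satisfy
$$\max_j\|\Delta_j^\circ\|_2\le C\sqrt{\log n},\qquad n^{-1}\sum_j\|\Delta_j^\circ\|_2^4\le C. \tag{4}$$
We will also use the identity
$$J=-\|\Pi w\|^2+\|R-\Pi w\|^2-2\langle w,\Pi^\perp R\rangle. \tag{5}$$

### B.1 Proof of Lemma 1

Put $\hat R=(\hat\phi(\hat X)-\phi^*(X^*))/\delta$. Comparison with $(\phi^*,Z^*)$ gives
$$\|\hat R\|^2+\operatorname{pen}(\hat\phi)\le2\langle w,\hat R\rangle+o(1). \tag{6}$$

*Consistency.* Up to an additive constant, $\delta\hat R$ lies in a bounded family covered by Lemma 7(a). Hence $\|\delta\hat R\|^2\le C\delta(1+\|\delta\hat R\|)$, and $\|\delta\hat R\|\to0$.

The function $\psi_n=\hat\phi^{-1}\circ\phi^*$ has slope between $\xi/\Xi$ and $\rho/\xi$ on $I$, and
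$$\|\hat X-\psi_n\|\le\delta\|\hat R\|/\xi. \tag{7}$$
Let $\psi$ be a uniform subsequential limit. Polynomial approximation of $\psi$ and Lemma 4(a) give $\|\hat X-\psi(X^*)\|_F=o(n)$. So the mean square of the $(r+1)$-minors of $\psi(X^*)$ tends to zero, and the kernel $\psi(b^\top f)$ has rank at most $r$. By Lemma 8(a), $\psi(x)=cx$ with $\xi/\Xi\le c\le\bar c$. It follows that $\hat c\to c$.

*Coordinates.* The matrix $N=(B^\top B)^{-1}B^\top\hat Z_1$ is bounded, and $\hat Z_2N^\top/\hat c=F+o(\sqrt n)$ in Frobenius norm. Hence $N^{-1}$ is bounded too. Define $\hat\Delta$ by
$$B+\delta\hat\Delta_B=\hat Z_1N^{-1},\qquad F+\delta\hat\Delta_F=\hat Z_2N^\top/\hat c .$$
Then $\hat X=\hat cX_{\hat\Delta}$, $\hat\Delta\in\mathcal S$, $\delta|\hat\Delta|\to0$ and $\delta\|\hat\Delta\|_{2,\infty}\le C$. The definition of $\hat c$ gives $\operatorname{tr}(X^{*\top}\mathcal A\hat\Delta)=0$.

*The bound $|\hat\Delta|\le C(1+\|\hat R\|)$.* If this fails, then along a good sequence $t=|\hat\Delta|\to\infty$ and $\|\hat R\|=o(t)$. Put
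$$\Delta_n=\hat\Delta/t,\qquad k_n(x)=\rho(x)\,\frac{x-\psi_n(x)/\hat c}{\delta t}.$$
By (2) and (7), $\|\rho\mathcal A\Delta_n+k_n\|\to0$. Lemma 9 gives $\rho H=-k_\infty$ and $D_1=0$, so $H\ne0$. By Lemma 8(b), $H$ is a multiple of $b^\top f$. But $\mathbb E[H\,b^\top f]=\lim\langle\mathcal A\Delta_n,X^*\rangle=0$, a contradiction.

*The rate.* We have $\|\hat k\|\le\|\hat R\|+C|\hat\Delta|$. So if $\|\hat R\|\le t$ with $t\ge1$, then $\hat R$ lies in a Lipschitz image of $\{|\Delta|,\|k\|\le Ct\}$. Dudley's bound and concentration give $\langle w,\cdot\rangle\le Ct$ on this image with probability at least $1-e^{-n}$. A union bound over dyadic $t\le2/\delta$, together with (6), bounds $\|\hat R\|$, $|\hat\Delta|$, $\|\hat k\|$ and $\operatorname{pen}(\hat\phi)$.

Finally, (2) gives $\|\delta\Delta_B\Delta_F^\top\|=o(1)$ on $\mathcal D_K$. Dropping this term changes the normalized residual by $o(1)$. By Lemma 7(a), it also changes the pairing with $w$ by $o(1)$. ∎

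### B.2 Proof of Lemma 2

At most $K^2n/L^2$ rows of $\Delta$ are removed. Let $\Omega'$ consist of the entries whose row or column index is among them. Lemma 4(a) gives $\|\mathbf 1_{\Omega'}\mathcal A\Delta^L\|=o_L(1)$.

Put $E=R(g,\Delta-\Delta^L)-k$. It is supported on $\Omega'$, and $|E|\le K|\mathcal A(\Delta-\Delta^L)|$ entrywise. Since $g$ is Lipschitz,
$$R-R^L=E+o_L(1),\qquad \mathbf 1_{\Omega'}(R^L-k)=o_L(1).$$
Moreover $M^{-1}\sum|E_{it}|\le C/L$. By (3),
$$|\langle E,k\rangle|\le CL^{-1/2}+K\|\mathbf 1_{\{|k|>\sqrt L\}}E\|=o_L(1).$$
This proves the first claim.

Because $\Delta-\Delta^L$ has few nonzero rows, the vectors $E$ satisfy Lemma 7(a) with $\theta=O(L^{-2}\log L)$. The same lemma applies to the small remainder $R-R^L-E$. Thus $\langle w,R-R^L\rangle=o_L(1)$, which proves the second claim. ∎

### B.3 Proof of Lemma 3

It suffices to treat an arbitrary sequence $g\in\mathcal G_K$. By Lemma 4(d) and equicontinuity, $h\to0$ uniformly on $\bar I$, so $h'\rightharpoonup0$. Write
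$$R(\Delta)=k+S(X^*,\mathcal A\Delta),\qquad S(x,z)=\int_0^zg'(x+\delta t)\,dt.$$
Lemmas 5 and 6(b), applied to $S(x,z)-\rho(x)z$, give the first claim in (a).

Next, $R=\rho(x)z+k(x+\delta z)+O(\delta)$ at $z=\mathcal A\Delta$. Consider
$$G(x,z)=\big(\rho(x)z+k(x+\delta z)\big)^2-\big(\rho(x)z+k(x)\big)^2 .$$
If $k$ is clipped at a level $L'$, Lemma 5 applies to $G$. Clipping changes $G$ only where $|k(x)|>L'-CL$, and there by at most $C_L(1+|k(x)|)$. Its average effect is therefore $O_L(1/L')$. Letting $L'\to\infty$ gives $\|R\|^2=\|\rho\mathcal A\Delta+k\|^2+o(1)$. Subtracting $\|\Pi R\|^2$ completes (a).

For (b), adding $z''$ to both $z$ and $z'$ translates $(S(x,z)-S(x,z'))^2$ by $\delta z''$ in $x$. Apply Lemma 5 to the difference.

For (c), Cauchy–Schwarz gives
$$(S(x,z)-S(x,z'))^2\le(z-z')\int_{z'}^zg'(x+\delta t)^2dt.$$
By Lemma 5, the right side may be replaced by $(z-z')^2a_g(x)$ on average. ∎

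### B.4 Proof of Proposition 1

By Lemma 2 it suffices to treat $\Delta\in\mathcal D_{K,L}$. By Lemma 7(c) it suffices to bound $\mathbb E\sup_\Delta(-J)$ for each $g$. Lemmas 3(a,c) and 7(b) give
$$\mathbb E\sup_\Delta(-J)\le\mathbb E\sup_\Delta\Big\{2\langle w,\sqrt{a_g}\,\mathcal A\Delta\rangle-\|\rho\mathcal A\Delta+k\|^2\Big\}+o(1).$$
Put $\tilde w=\sqrt{a_g}\,w/\rho$. The supremum on the right, taken over all $\Delta$, is
$$\|\Pi\tilde w\|^2-2\langle\Pi\tilde w,k\rangle-\|\Pi^\perp k\|^2.$$
By Lemma 6(a), its mean is $\int a_gv\pi-\|\Pi^\perp k\|^2+o(1)$. Continuity of translation and $h'\rightharpoonup0$ give
$$\int a_gv\pi=\int(\rho+h')^2v\pi+o(1)=\Gamma+\int(h')^2v\pi+o(1).\qquad∎$$

### B.5 Proof of Proposition 2

Put $\zeta^\circ=\mathcal A\Delta^\circ$, $\kappa^\circ=\kappa(X^*+\delta\zeta^\circ)$ and $W=\delta\kappa'(X^*+\delta\zeta^\circ)$. These depend on the noise only through $\Pi w$. Define $\Delta^1\in\mathcal S$ and $\zeta^1=\mathcal A\Delta^1$ by
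$$\rho\zeta^1=\Pi[W/\rho]\Pi^\perp w,$$
and take $\Delta=\Delta^\circ+\epsilon\Delta^1$. Given $\Pi w$, the matrix $\Delta^1$ is Gaussian with bounded covariance, so it also satisfies (4).

Taylor expansion gives
$$R=\Pi w+\epsilon(\rho\zeta^1+\kappa^\circ)+\epsilon^2(W\zeta^1+V)+o(1).$$
The $o(1)$ term comes from linearizing $\phi^*$, and its pairing with $w$ is negligible by Lemma 7(a). The remainder $V$ is Lipschitz in $\Delta^1$ and satisfies $|V|\le C\epsilon(\zeta^1)^2$. Hence $\|V\|\le C\epsilon$, and Lemma 7(a) gives $|\langle w,\Pi^\perp V\rangle|\le C\sqrt\epsilon+o(1)$.

Given $\Pi w$, both $\langle w,\Pi^\perp\kappa^\circ\rangle$ and $\langle\rho\zeta^1,\kappa^\circ\rangle$ are centered with variance $O(1/n)$. By construction, $\langle\Pi^\perp w,W\zeta^1\rangle=\|\rho\zeta^1\|^2$. So (5) gives
$$J=-\Gamma+\epsilon^2\big(\|\kappa^\circ\|^2-\|\rho\zeta^1\|^2\big)+O(\epsilon^{5/2})+o(1).$$
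The quadratic form $\|\rho\zeta^1\|^2$ has conditional variance $O(1/n)$ and conditional mean
$$n^{-1}\operatorname{tr}(\Pi[W^2/\rho^2])-n^{-1}\|\Pi[W/\rho]\Pi\|_{HS}^2 .$$
The bounded vectors $W$, $W^2-(\delta\kappa')^2$ and $(\kappa^\circ)^2-\kappa^2$ have vanishing cut norm. This follows from Lemma 5 after discarding the fraction $O(L^{-2})$ of rows of $\Delta^\circ$ longer than $L$. Lemmas 6 and 4(b) now give
$$\|\rho\zeta^1\|^2=\int(\delta\kappa')^2v\pi+o(1),\qquad \|\kappa^\circ\|^2=\int\kappa^2\pi+o(1).\qquad∎$$

### B.6 Proof of Proposition 3

Fix $t\in(0,1)$ and define
$$J_t=J+2t\langle\Pi w,R\rangle=-(1-t)^2\|\Pi w\|^2+\|R-(1-t)\Pi w\|^2-2\langle w,\Pi^\perp R\rangle .$$
Condition on $\Pi w$ and put $\Theta=t(\Delta^\circ)^L$. By (4), $\rho\mathcal A\Theta=t\Pi w+o_L(1)$.

Compare $J_t(g,\Delta)$ with $J(g,\Delta+\Theta)+(2t-t^2)\Gamma$ on $\mathcal D_{K,L}$. By Lemma 3(a), their conditional means differ by $o_L(1)$. By Lemma 3(a,b), the squared increments of $\Pi^\perp R$ in the two processes differ by $o(1)$. Lemma 7(b,c) gives, uniformly in $g$,
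$$\min_\Delta J_t(g,\Delta)\ge\min_\Delta J(g,\Delta+\Theta)+(2t-t^2)\Gamma-o_L(1).$$

Take $g=\hat g$. By (F), the matrices $\hat cX_{\Delta+\Theta}$ are feasible with no balancing penalty. Optimality and Lemmas 1 and 2 show that the minimum on the right is at least $J(\hat g,\hat\Delta^L)-o_L(1)$. Evaluating the left side at $\hat\Delta^L$ gives
$$2t\langle\Pi w,R^L\rangle\ge(2t-t^2)\Gamma-o_L(1).$$
By Cauchy–Schwarz, $\|\Pi R^L\|^2\ge(1-t/2)^2\Gamma-o_L(1)$. Lemmas 2 and 3(a) then give
$$\|R\|^2\ge(1-t/2)^2\Gamma+\|\Pi^\perp\hat k\|^2-o_L(1).$$
Let $L\to\infty$ and then $t\to0$. ∎

### B.7 Proof of Theorem 1

Work along a good sequence, and write $\hat h=\delta\hat k$ and $\hat J=J(\hat g,\hat\Delta)$. If $\Pi^\perp\hat k\to0$, then (5) and Lemmas 2, 3(a) and 7(a) give
$$\hat J=-\Gamma+\|R^L-\Pi w\|^2+\|R-R^L\|^2+o_L(1). \tag{8}$$

**Part (i).** Apply Lemma 9 to $\hat k$ and to the $\Delta_n\in\mathcal S$ with $\rho\mathcal A\Delta_n=-\Pi\hat k$. We may assume that $\operatorname{pen}(\hat\phi)$ converges to some $D_3$. We first show that, for some $\vartheta<1$,
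$$\limsup\int(\hat h')^2v\pi\le\vartheta(D_2+D_3). \tag{9}$$

Fix $\eta>0$. Choose $k_0\in C_c^\infty(I)$ with $\int(k_\infty-k_0)^2\pi\le\eta$, and put $z=\hat k-k_0$. Then $\delta z'=\hat h'+o(1)$. By Lemma 4(d), $\limsup\int_{I'}z^2\pi\le D_2+\eta$ for every compact $I'\subset I$.

Choose finitely many $q_m\in C_c^\infty(I)$ with $\sum q_m^2\le1$, and with equality outside a subset of $I$ of measure $\eta$. Take their supports so short that each continuous positive weight used below varies on them by a factor at most $1+\eta$. Since $\hat h'$ is bounded,
$$\int(\hat h')^2v\pi\le\sum_m\int\big(\delta(q_mz)'\big)^2v\pi+C\eta+o(1). \tag{10}$$

*Sobolev kernel.* Choose $\vartheta<1$ with $\vartheta^s>\limsup\Lambda_n$. Young's inequality gives, for all $\omega$,
$$v\omega^2\le\vartheta+\frac{(s-1)^{s-1}}{s^s}\vartheta^{1-s}v^s\omega^{2s}. \tag{11}$$
A change of scale gives
$$\int_I(\delta^sz^{(s)})^2\le\frac{2\delta^{2s}}\alpha\,\bar c^{\,2s-1}\operatorname{pen}(\hat\phi)+o(1).$$
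By interpolation, each $\delta^lz^{(l)}$ with $l\le s$ is bounded in $L^2_{loc}(I)$. Hence $\delta^s(q_mz)^{(s)}=q_m\delta^sz^{(s)}+o(1)$ in $L^2$. Freeze $v$ and $\pi$ on each support, and apply (11) with Plancherel's theorem. The right side of (10) is at most
$$\vartheta D_2+\vartheta^{1-s}\Lambda_nD_3+C\eta+o(1).$$
Letting $\eta\to0$ proves (9).

*Gaussian kernel.* Choose $\nu>\limsup\delta\log(1/\alpha)/\log(1/\delta)$ such that
$$\vartheta:=\nu^2\sup_I\frac{v(x)}{\beta^4/\bar c^{\,2}-x^2}<1,$$
and let $j=\lceil\nu/\delta\rceil$. The reproducing property gives $|\hat\phi^{(j)}|\le C^j\sqrt{j!}\,\|\hat\phi\|_{\mathcal H}$, and Lemma 1 gives $\|\hat\phi\|_{\mathcal H}^2\le1/\alpha$ eventually. The degree-$j$ Taylor remainder in $C^1(\mathcal X)$ is therefore at most $C^j/\sqrt{\alpha j!}\le e^{-cj\log j}$.

Approximate the smooth functions $\phi^*$ and $k_0$ by Jackson's theorem. Then $z$ is within $o(1)$ in $C^1$ of a polynomial $\tilde z$ of degree $j$ on $\mathcal X/\hat c$. The slope constraint gives $|\tilde z|\le C/\delta$ there.

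Substitute $x=(\beta^2/\hat c)\cos\theta$. Up to $O(\delta^4)$ in $C^1$, each $q_m$ is a trigonometric polynomial of degree at most $\eta j$. Parseval's identity gives
$$\|\delta\,\partial_\theta(q_mz)\|_{L^2(d\theta)}\le(1+\eta)\nu\|q_mz\|_{L^2(d\theta)}+o(1).$$
Since $|dx/d\theta|^2=\beta^4/\hat c^2-x^2$, the right side of (10) is at most $\vartheta D_2+C\eta+o(1)$. This proves (9).

*Conclusion of (i).* Proposition 2 with $\kappa=0$, together with (F), gives $\hat J+\operatorname{pen}(\hat\phi)\le-\Gamma+o(1)$. Proposition 1, Lemma 9 and (9) then give
$$\mathbb E(\rho H+k_\infty)^2+D_1+(1-\vartheta)(D_2+D_3)\le0 .$$
Every term vanishes. So the slope error tends to zero by (9), and $\Pi^\perp\hat k\to0$. By Lemma 8(b), $H=-\tau b^\top f$ for some $\tau$. Since $D_1=0$, we get $\hat k=\tau\rho X^*+o(1)$.

Now (8) shows that $R^L-\Pi w$ and $R-R^L$ are $o_L(1)$. Thus $\|R\|^2\to\Gamma$. The lower slope bound gives $\mathcal A(\hat\Delta-\hat\Delta^L)=o_L(1)$, so Lemma 3(a) yields
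$$\mathcal A\hat\Delta+\tau X^*=\mathcal A\Delta^\circ+o(1).$$
Pair this with $X^*$. The term $\langle\mathcal A\hat\Delta,X^*\rangle$ vanishes by Lemma 1, and $\langle\mathcal A\Delta^\circ,X^*\rangle$ is centered with variance $O(1/n)$. Hence $\tau=0$ and $\hat k\to0$. Finally, $\|\mathcal A\Delta^\circ\|^2$ has variance $O(1/n)$, and its mean tends to $\int v\pi$ by Lemma 6(a).

**Part (ii).** We construct a feasible competitor showing that, for some $\epsilon_0>0$,
$$\hat J\le-\Gamma-\epsilon_0+o(1). \tag{12}$$
Take $c\in(1,\bar c)$ close to $\bar c$. The function $\phi^*(\cdot/c)$ has slope strictly between $\xi$ and $\Xi$ near $c\bar I$. Extend it to a fixed compactly supported function $\phi_c$, of the same smoothness, with this property on all of $\mathcal X$.

*Sobolev kernel.* Equality holds in (11) for $\vartheta=1$ and $v\omega^2=s/(s-1)$. Since $\liminf\Lambda_n>1$, we can choose $c$, $\omega$ and a subinterval of $I$ on which
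$$U_n:=\pi(v\omega^2-1)-\frac\alpha{2\delta^{2s}}c^{1-2s}\omega^{2s}$$
is eventually bounded below by a positive constant. Take a nonzero smooth $q$ supported there, and set
$$\kappa(x)=q(x)\cos(\omega x/\delta),\qquad \phi=\phi_c+\epsilon\delta\kappa(\cdot/c).$$
For small $\epsilon$ this link is feasible, and
$$\operatorname{pen}(\phi)=\frac{\epsilon^2\alpha}{4\delta^{2s}}c^{1-2s}\omega^{2s}\int q^2+o(1).$$
Proposition 2 and (F) give a feasible pair with
$$J+\operatorname{pen}\le-\Gamma-\frac{\epsilon^2}2\int q^2U_n+C\epsilon^{5/2}+o(1).$$
A small fixed $\epsilon$ gives (12).

*Gaussian kernel.* Since $\liminf\Lambda_n>1$, we can choose $c$, a positive $\nu<\liminf\delta\log(1/\alpha)/\log(1/\delta)$, and a polynomial $q_0$ such that $q(x)=e^{-c^2x^2/2\ell^2}q_0(cx)$ satisfies
$$\int q^2\Big(1-\frac{\nu^2v}{\beta^4/c^2-x^2}\Big)\pi<0 .$$
Let $j=\lfloor\nu/\delta\rfloor$ and $\kappa(x)=q(x)\cos(j\arccos(cx/\beta^2))$. The integral in Proposition 2 converges to half of this negative number.

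By Jackson's theorem, a polynomial $p_j$ of degree $j$ approximates $e^{x^2/2\ell^2}\phi_c$ within $O(\delta^3)$ in $C^1(\mathcal X)$. With $\mathsf T_j$ the Chebyshev polynomial, set
$$\phi(x)=e^{-x^2/2\ell^2}\big[p_j(x)+\epsilon\delta\,q_0(x)\mathsf T_j(x/\beta^2)\big].$$
For small $\epsilon$ this link is feasible. Near $\bar I$, $\phi(c\,\cdot)=\phi^*+\epsilon\delta\kappa+O(\delta^3)$, and the last term changes the loss by $o(\delta^2)$.

The Gaussian norm satisfies $\|e^{-x^2/2\ell^2}\sum_ma_mx^m\|_{\mathcal H}^2=\sum_mm!\,\ell^{2m}a_m^2$ (Steinwart and Christmann, 2008, Section 4.4). The bracket is bounded on $\mathcal X$ and has degree $j+O(1)$, so its coefficients are at most $C^j$. Hence $\operatorname{pen}(\phi)\le\alpha\delta^{-2}C^jj!\to0$. Proposition 2 and (F) again give (12).

*Conclusion of (ii).* Proposition 1 and (12) give $\liminf\int(\hat h')^2v\pi\ge\epsilon_0$, which is the slope bound. If $\Pi^\perp\hat k\to0$ along a subsequence, then (8) contradicts (12). So $\|\Pi^\perp\hat k\|$ is bounded away from zero. This gives the lower bound on $\|\hat k\|$ and, by Proposition 3, the bound on the denoising error. The upper bound on $\|\hat k\|$ is in Lemma 1.

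Finally, bounded subsets of $\mathcal H$ are precompact in $C^1(\mathcal X)$. If $\|\hat\phi\|_{\mathcal H}$ were bounded along a subsequence, then $\hat h\to0$ would force $\hat h'\to0$ on $I$. This contradicts the slope bound. ∎
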